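# Poisson-MNL Bandit: The Minimax Regret of Joint Assortment and Pricing with Decision-Dependent Arrivals, up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer chooses an assortment and prices once per period. The decision affects both the Poisson rate at which customers arrive and their multinomial logit (MNL) choices. For this model, Cai et al. (2026) bound the regret over $T$ periods by $O((d_x+d_z)\sqrt{T\log T})$, where $d_x$ and $d_z$ are the dimensions of the arrival and choice parameters. We determine the minimax regret up to constant factors. With $N$ products, assortments of size $K$ and base arrival rate $\Lambda$, it is
$$\Theta\Big(\Big(d_x+\sqrt{d_z\min\{d_z,\log(eN/K)\}}\Big)\sqrt{\Lambda T}\Big)$$
once $T$ exceeds a polynomial threshold. The constants depend only on the price range and the norm bounds. For fixed $\Lambda$, we also obtain regret $O((d_x+d_z)\sqrt T)$ at every horizon. Neither upper bound needs the density and minimum-eigenvalue conditions of the earlier analysis.

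## 1. Introduction

A retailer that revises its offer once a day or once a week serves many customers between revisions. The offer influences what these customers buy, and it also influences how many of them come. Cai et al. (2026) capture both effects in the *Poisson-MNL bandit*. In each period the retailer offers $K$ of $N$ products and sets their prices. The number of arrivals is Poisson, with a log-rate that is linear in $d_x$ basis functions of the decision. Each customer then follows an MNL model with $d_z$-dimensional product features, which are i.i.d. across periods.

The main theorem of Cai et al. gives regret $O((d_x+d_z)\sqrt{T\log T})$. Three gaps separate it from their lower bounds. Those bounds contain no $\log T$, they grow like $\sqrt{d_x}$ for fixed $K$, and they are linear in $d_z$ only when $N/K$ is exponential in $d_z$. The authors pose the first gap as an open question.

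We close all three. Let
$$L:=\min\{d_z,\ \log(eN/K)\}.\tag{1}$$
Our contributions are as follows.

1. **No logarithmic factor, under weaker assumptions.** One policy has regret $O((d_x+d_z+\Lambda)\sqrt{\Lambda T})$ for all $T\ge1$ and every feature distribution (Theorem 1(i)). It needs no knowledge of the horizon and no well-conditioned initial design.

2. **A smaller dependence on the feature dimension.** With another value of its tuning parameter, the policy has regret $O((d_x+\sqrt{d_zL})\sqrt{\Lambda T})$, plus terms that grow at most like $\log^2T$ (Theorem 1(ii)). When $N/K$ is bounded, $d_z$ is replaced by $\sqrt{d_z}$.

3. **A matching lower bound.** For all $N\ge K\ge1$, every policy has worst-case regret $\Omega((d_x+\sqrt{d_zL})\sqrt{\Lambda T})$ when $\Lambda T\ge\max\{d_x,d_z\}^2$ (Theorem 2). For long horizons the rate is therefore tight in $T,\Lambda,N,K,d_x$ and $d_z$ simultaneously (Corollary 1).

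An upper confidence bound analysis acquires logarithms from two sources: the confidence level and the growth of a log-determinant. We remove the first by using only moments of the estimation error. We remove the second by computing the exploration bonus from a Gram matrix that gradually forgets old periods. The log-determinant then enters the regret additively, and a convexity argument shows that the collected data still cover all near-optimal decisions.

### 1.1. Related Literature

**Dynamic assortment and pricing.** Contextual MNL bandits with one customer per round are studied by Chen et al. (2020), Oh and Iyengar (2021), Lee and Oh (2024) and Han et al. (2025). Erginbas et al. (2025) and Zhang et al. (2026) add pricing. The bound $\widetilde O(\sqrt{d_zT\log N})$ of Zhang et al. is the closest to our choice term. It contains logarithms of $T$ and does not cover decision-dependent arrivals. It does allow unknown price sensitivities, which the Poisson-MNL model does not have.

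*Table 1. Leading terms for fixed $K$ and $\Lambda$. The notation $\widetilde O$ hides logarithms of $T$. The earlier lower bounds require conditions on $N$ or on the dimensions.*

| Paper | Pricing | Decision-dependent arrivals | Upper bound | Lower bound |
|---|---|---|---|---|
| This paper | yes | yes | $O((d_x+\sqrt{d_zL})\sqrt T)$ | $\Omega((d_x+\sqrt{d_zL})\sqrt T)$ |
| Cai et al. (2026) | yes | yes | $O((d_x+d_z)\sqrt{T\log T})$ | $\Omega((\sqrt{d_x}+\sqrt{d_z}+L)\sqrt T)$ |
| Zhang et al. (2026) | yes | no | $\widetilde O(\sqrt{d_zT\log N})$ | $\Omega(\sqrt{d_zT})$ |
| Erginbas et al. (2025) | yes | no | $\widetilde O(d_z\sqrt T)$ | $\Omega(d_z\sqrt T)$ |
| Lee and Oh (2024) | no | no | $\widetilde O(d_z\sqrt T)$ | $\Omega(d_z\sqrt T)$ |

**Bandits.** For linear bandits with adversarial contexts, a factor $\sqrt{\log T}$ is unavoidable (Li et al. 2019). Our analysis accordingly relies on the features being i.i.d. It builds on the following ideas.

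- Designs that ignore the current batch's rewards are used for i.i.d. linear bandits by Ruan et al. (2021), Zanette et al. (2021) and Yu and Oh (2026).
- The comparison of true and estimated gaps over doubling epochs comes from Agarwal et al. (2014) and Simchi-Levi and Xu (2022).
- Trading the estimated gap against a squared confidence width appears in Xu and Zeevi (2020) and Foster et al. (2020).
- Discounted Gram matrices and their potential inequality are used by Russac et al. (2019) to track drifting parameters. We discount only in the bonus, and not in the estimator.
- Warm-up rounds triggered by poorly covered features appear in Faury et al. (2022) and Sawarni et al. (2024).
- Directional error bounds for likelihood estimators are due to Li et al. (2017) and Jun et al. (2021), and for MNL to Oh and Iyengar (2021) and Han et al. (2025). We derive a moment version using the classical one-step estimator (van der Vaart 1998, Section 5.7).
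- The lower bound uses the hypercube method (Lattimore and Szepesvári 2020, Chapter 24), with blocks of coordinates as in Chu et al. (2011) and Li et al. (2019).

**Customer arrivals.** Vulcano et al. (2012) and Wang (2021) estimate arrival and choice models offline. Ferreira and Mower (2023) learn prices under a constant Poisson rate. The online model with a decision-dependent rate is due to Cai et al. (2026).

### 1.2. Notation

We write $[N]=\{1,\dots,N\}$, $\|u\|_A^2=u^\top Au$ and $y_+=\max\{y,0\}$. The symbol $\preceq$ denotes the semidefinite order. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities $\bar x,\bar v,p_h$ of Section 2, and in the lower bound also on $p_l$.

### 1.3. Outline

Section 2 states the model and Section 3 the algorithm. Section 4 presents the regret bounds and derives the upper bound from four lemmas. Section 5 concludes. The appendices prove the lemmas and the lower bound.

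## 2. Problem Formulation

### 2.1. Arrivals and Choices

At the start of period $t$ the retailer observes features $z_t=(z_{1t},\dots,z_{Nt})$, with $z_{jt}\in\mathbb R^{d_z}$. It then chooses a decision $a_t=(S_t,p_t)$, consisting of an assortment and its prices. The number of arrivals is
$$n_t\sim\mathrm{Poisson}\big(\Lambda\lambda(a_t,z_t;\theta^*)\big),\qquad \lambda(a,z;\theta)=\exp\big(\theta^\top x(a,z)\big).$$
The base rate $\Lambda>0$ and the basis $x(a,z)\in\mathbb R^{d_x}$ are known. The basis may depend on the features, although our lower bound does not use this.

Write $S_+=S\cup\{0\}$, where $0$ is the no-purchase option, with $z_0=0$ and $p_0=0$. Each customer independently chooses $j\in S_+$ with probability $q_j(a_t,z_t;v^*)$, where
$$q_j(a,z;v)=\frac{\exp(v^\top z_j-p_j)}{\sum_{i\in S_+}\exp(v^\top z_i-p_i)}.$$
The retailer observes $n_t$ and the choices $C_t^{(1)},\dots,C_t^{(n_t)}$. The parameters $\theta^*$ and $v^*$ are unknown.

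### 2.2. Objective and Regret

The expected revenue per customer is $r(a,z;v)=\sum_{j\in S}p_jq_j(a,z;v)$. Define
$$f(a,z)=\lambda(a,z;\theta^*)\,r(a,z;v^*),\qquad \Delta(a,z)=\max_{a'}f(a',z)-f(a,z).$$
The expected revenue of a period is $\Lambda f$, so the regret of a policy $\pi$ is
$$\mathcal R^\pi(T)=\Lambda\,\mathbb E\sum_{t=1}^T\Delta(a_t,z_t).\tag{2}$$

### 2.3. Assumptions

**Assumption 1.** The feasible decisions are the pairs $(S,p)$ with $S\subseteq[N]$, $|S|=K$ and $p\in[p_l,p_h]^S$, where $0<p_l<p_h$.

**Assumption 2.** We have $\|v^*\|_2\le\bar v$, $\|\theta^*\|_2\le1$ and $\|x(a,z)\|_2\le\bar x$, for known $\bar v,\bar x>0$.

**Assumption 3.** The arrays $z_1,z_2,\dots$ are i.i.d. with an unknown law $\mu$, and $\|z_{jt}\|_2\le1$.

Assumptions 1 and 2 are Assumptions 1–5 of Cai et al. Assumption 3 is their Assumption 6 without the density and the two eigenvalue conditions. As in their paper, maxima over decisions are taken to be attained and measurably selectable. Continuity of $x$ in the prices suffices for this.

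Throughout, $d_x,d_z\ge1$ and $F:=p_he^{\bar x}$, so that $0\le f\le F$.

## 3. Algorithm

The algorithm runs in epochs $\mathcal E_m=\{T_m,\dots,2T_m-1\}$ of length $T_m=2^{m-1}$. During epoch $m$ it uses a fixed estimate $\hat f_{m-1}$ of $f$. Each period is either a *pilot* period or a *regular* period.

> **Algorithm 1.** Input: $\beta\in[L,d_z]$.
>
> Set $\tau=\beta/d_z$, $\alpha=\min\{\Lambda/(Kd_z),\,1/\tau\}$, $W=I$ and $\hat f_0\equiv0$.
>
> For $m=1,2,\dots$:
>
> 1. Reset the matrices $G^x$ and $G^z$ to zero.
> 2. For each $t\in\mathcal E_m$, observe $z_t$ and proceed as follows.
>    - *Pilot period.* If $\|z_{jt}\|_{W^{-1}}^2>\tau$ for some $j$, take the smallest such $j$. Offer a predetermined assortment containing $j$, with all prices equal to $p_h$. Add $\alpha z_{jt}z_{jt}^\top$ to $W$.
>    - *Regular period.* Otherwise choose $a_t\in\arg\max_a\{\hat f_{m-1}(a,z_t)+16F\,b_t(a,z_t)\}$, with $b_t$ from (5).
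>    - In both cases, update $G^x$ and $G^z$ by (4).
> 3. Compute $\hat f_m$ by (6)–(8).

Let $\mathcal T_m$ be the set of regular periods of epoch $m$. Let $\mathcal P_m$ be the set of all pilot periods up to the end of epoch $m$, and let $W_m$ be the value of $W$ at that time.

### 3.1. Likelihood Function

For a set $\mathcal J$ of periods, with $x_t=x(a_t,z_t)$, the two log-likelihoods are, up to additive constants,
$$\mathcal L^{\rm Poi}_{\mathcal J}(\theta)=\sum_{t\in\mathcal J}\big(n_t\theta^\top x_t-\Lambda e^{\theta^\top x_t}\big),\qquad \mathcal L^{\rm MNL}_{\mathcal J}(v)=\sum_{t\in\mathcal J}\sum_{i=1}^{n_t}\log q_{C_t^{(i)}}(a_t,z_t;v).$$
Let $\phi(a,z;v)$ be the covariance matrix of $z_j$ when $j$ is drawn from $q(a,z;v)$, and put $\phi_t(v)=\phi(a_t,z_t;v)$. Then $-\nabla^2\mathcal L^{\rm MNL}_{\mathcal J}(v)=\sum_{t\in\mathcal J}n_t\phi_t(v)$.

We measure the information in a decision by two known matrices:
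$$M^x(a,z)=x(a,z)x(a,z)^\top,\qquad M^z(a,z)=\phi(a,z;0).$$
For $k\in\{x,z\}$ we write $M_t^k=M^k(a_t,z_t)$. We also write $q_j^0=q_j(a,z;0)$, which depends only on $a$.

### 3.2. Exploration Bonus

Set $\beta_x=d_x$ and $\beta_z=\beta$. For $k\in\{x,z\}$, define
$$\epsilon_m^k=\sqrt{\frac{d_k\beta_k}{\Lambda T_m}}.\tag{3}$$
Let $G_t^k$ be the value of $G^k$ at the start of period $t$. Within epoch $m$, the update is
$$G_{t+1}^k=\frac{G_t^k+\mathbf 1\{t\in\mathcal T_m\}\,M_t^k}{1+\epsilon_m^k/d_k}.\tag{4}$$
With $\psi(y)=y/(1+y)$, the bonus is defined for every $t\in\mathcal E_m$ by
$$b_t(a,z)=\sum_{k\in\{x,z\}}\psi\Big(\operatorname{tr}\big[(\epsilon_m^kI+G_t^k)^{-1}M^k(a,z)\big]\Big)\in[0,2].\tag{5}$$
No decision in an epoch uses the arrivals or choices observed in that epoch.

### 3.3. Estimation

At the end of epoch $m$, compute
$$\hat\theta_m\in\arg\max_{\|\theta\|_2\le1}\mathcal L^{\rm Poi}_{\mathcal T_m}(\theta),\qquad \tilde v_m\in\arg\max_{\|v\|_2\le\bar v}\mathcal L^{\rm MNL}_{\mathcal P_m\cup\mathcal T_m}(v).\tag{6}$$
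Then take one regularized Newton step on the regular data:
$$\hat v_m=\tilde v_m+\Big(\beta W_m+\sum_{t\in\mathcal T_m}n_t\phi_t(\tilde v_m)\Big)^{-1}\nabla\mathcal L^{\rm MNL}_{\mathcal T_m}(\tilde v_m).\tag{7}$$
The vector $\hat v_m$ may leave the ball of radius $\bar v$, so we center and clip the utilities. Given $(a,z)$, let $\bar z=\sum_{j\in S_+}q_j^0z_j$. For $j\in S_+$, let $\hat u_j$ be the projection of $(z_j-\bar z)^\top\hat v_m$ onto $[-2\bar v,2\bar v]$. Set
$$\hat r_m(a,z)=\frac{\sum_{j\in S_+}q_j^0e^{\hat u_j}p_j}{\sum_{j\in S_+}q_j^0e^{\hat u_j}},\qquad \hat f_m(a,z)=\lambda(a,z;\hat\theta_m)\,\hat r_m(a,z)\in[0,F].\tag{8}$$

Estimation requires $O(\log T)$ concave maximizations in total. Like the algorithm of Cai et al., ours also maximizes an index over all feasible decisions in each period. We make no polynomial-time claim for that step.

## 4. Regret Analysis

### 4.1. Upper Bound

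**Theorem 1.** *Under Assumptions 1–3 there is a constant $C$, depending only on $\bar x,\bar v,p_h$, such that Algorithm 1 satisfies the following for all $T\ge1$.*

*(i) If $\beta=d_z$, then*
$$\mathcal R^\pi(T)\le C\,(d_x+d_z+\Lambda)\sqrt{\Lambda T}.$$

*(ii) For every $\beta\in[L,d_z]$,*
$$\begin{aligned}\mathcal R^\pi(T)\le{}& C\big(d_x+\sqrt{d_z\beta}\big)\sqrt{\Lambda T}+C\Lambda(d_x+d_z)\log^2(2T+\Lambda T)\\&+C\Big(\frac{Kd_z^3}{\beta}+\Lambda d_z\Big)\log\frac{ed_z}{\beta}.\end{aligned}$$

**Remark 1.** The constants in Theorem 1 of Cai et al. depend on $\Lambda$ and on two minimum eigenvalues. With $\Lambda$ treated in the same way, part (i) improves their leading terms by a factor $\sqrt{\log T}$ and has no eigenvalue dependence. Part (ii) with $\beta=L$ improves the leading choice term by a further factor $\sqrt{d_z/L}$. We have not optimized $C$, and our proof makes it exponential in $\bar x$, $\bar v$ and $p_h$.

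### 4.2. Proof of the Upper Bound

The proof has four steps. We count the pilot periods, bound the estimation errors, relate these errors to the bonus, and sum over epochs.

Let $z'\sim\mu$ be independent of everything else. For $k\in\{x,z\}$, define the undiscounted Gram matrix and the squared width
$$V_m^k=\beta_kI+\Lambda\sum_{t\in\mathcal T_m}M_t^k,\qquad w_m^k(a,z)=\beta_k\operatorname{tr}\big[(V_m^k)^{-1}M^k(a,z)\big].$$

#### 4.2.1. Bounding the Number of Pilot Periods

**Lemma 1.** *If $\beta=d_z$, there are no pilot periods. In general, their total number $P$ satisfies*
$$\Lambda P\le4\Big(\frac{Kd_z^3}{\beta}+\Lambda d_z\Big)\log\frac{ed_z}\beta .$$

#### 4.2.2. Bounding the Arrival Rate and Per-Customer Revenue Errors

**Lemma 2.** *For each $m$ there is a random variable $\xi_m^x\ge0$ with $\mathbb E(\xi_m^x)^2\le C$ such that, for all $a$,*
$$|\lambda(a,z';\hat\theta_m)-\lambda(a,z';\theta^*)|\le e^{\bar x}\,\xi_m^x\sqrt{w_m^x(a,z')}.$$

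**Lemma 3.** *For each $m$ there is a random variable $\xi_m^z\ge0$ with $\mathbb E(\xi_m^z)^2\le C$ such that, for all $a$,*
$$|\hat r_m(a,z')-r(a,z';v^*)|\le p_h\,\xi_m^z\sqrt{w_m^z(a,z')}.$$

Lemma 3 covers all assortments and all prices at once, although the factor $\beta$ in $w_m^z$ can be as small as $L$.

#### 4.2.3. Bounding the Bonus

The next lemma is deterministic. Part (i) bounds the bonus collected in an epoch. Part (ii) shows that the average bonus controls the final width of every decision.

**Lemma 4.** *Let $U_m=\sum_{k\in\{x,z\}}\big[T_m\epsilon_m^k+d_k\log\big(1+(\epsilon_m^k)^{-2}\big)\big]$. Then:*

*(i) $\displaystyle\sum_{t\in\mathcal T_m}b_t(a_t,z_t)\le CU_m$.*

*(ii) For all $(a,z)$, $\displaystyle\sum_{k\in\{x,z\}}\psi\Big(\frac{w_m^k(a,z)}{\epsilon_m^k}\Big)\le\frac1{T_m}\sum_{t\in\mathcal E_m}b_t(a,z)$.*

#### 4.2.4. Bounding the Expected Regret

*Proof of Theorem 1.* Let $m^*=\lfloor\log_2T\rfloor+1$, so that $T_{m^*}\le T$. Running the algorithm to the end of epoch $m^*$ can only increase the regret.

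**(a) True and estimated gaps.** Define
$$\hat\Delta_m(a,z)=\max_{a'}\hat f_m(a',z)-\hat f_m(a,z),$$
$$D_m(z)=\max_a\Big\{|\hat f_m(a,z)-f(a,z)|-\tfrac12\Delta(a,z)\Big\}\ge0.$$
Write $f^*=\max_af(a,z)$. For every $a$,
$$f^*-\tfrac32\Delta-D_m\le\hat f_m\le f^*-\tfrac12\Delta+D_m.$$
In particular, $|\max_a\hat f_m-f^*|\le D_m$. Subtracting gives
$$\tfrac12\Delta-2D_m\le\hat\Delta_m\le\tfrac32\Delta+2D_m.\tag{9}$$

**(b) One epoch.** For $t\in\mathcal E_m$, let
$$\Phi_t(z)=\max_a\{16Fb_t(a,z)-\hat\Delta_{m-1}(a,z)\}\in[0,32F].$$
In a regular period, $a_t$ attains this maximum at $z=z_t$. Therefore
$$\hat\Delta_{m-1}(a_t,z_t)+\Phi_t(z_t)=16Fb_t(a_t,z_t).$$
In a pilot period, the left side is at most $33F$. Let $A_m$ be $U_m$ plus the expected number of pilot periods in $\mathcal E_m$. Lemma 4(i) gives
$$\sum_{t\in\mathcal E_m}\mathbb E\big[\hat\Delta_{m-1}(a_t,z_t)+\Phi_t(z_t)\big]\le CA_m.\tag{10}$$

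The functions $\Phi_t$ and $D_{m-1}$ are determined before $z_t$ is drawn. By Assumption 3,
$$\mathbb E\Phi_t(z_t)=\mathbb E\Phi_t(z'),\qquad \mathbb ED_{m-1}(z_t)=\mathbb ED_{m-1}(z')=:\bar D_{m-1}.\tag{11}$$
Both terms in (10) are nonnegative. The left inequality in (9) therefore yields
$$\sum_{t\in\mathcal E_m}\mathbb E\Delta(a_t,z_t)\le CA_m+4T_m\bar D_{m-1}.\tag{12}$$

**(c) A recursion for the error.** We have $|\hat f_m-f|\le p_h|\lambda(\hat\theta_m)-\lambda(\theta^*)|+e^{\bar x}|\hat r_m-r|$, and each of the two terms is at most $F$. For $\xi,w\ge0$ and $\epsilon>0$,
$$\min\{1,\xi\sqrt w\}\le\epsilon\xi^2+\min\{1,w/\epsilon\}\le\epsilon\xi^2+2\psi(w/\epsilon).$$
Lemmas 2, 3 and 4(ii) thus give, for all $a$,
$$|\hat f_m(a,z')-f(a,z')|\le F\sum_k\epsilon_m^k(\xi_m^k)^2+\frac1{T_m}\sum_{t\in\mathcal E_m}2Fb_t(a,z').\tag{13}$$
By the definition of $\Phi_t$ and the right inequality in (9),
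$$2Fb_t\le\tfrac18\Phi_t+\tfrac18\hat\Delta_{m-1}\le\tfrac18\Phi_t+\tfrac3{16}\Delta+\tfrac14D_{m-1}.$$
Insert this in (13), subtract $\Delta/2$ and maximize over $a$:
$$D_m(z')\le F\sum_k\epsilon_m^k(\xi_m^k)^2+\frac1{8T_m}\sum_{t\in\mathcal E_m}\Phi_t(z')+\frac14D_{m-1}(z').$$
Take expectations and multiply by $T_{m+1}=2T_m$. Using (10), (11) and $T_m\sum_k\epsilon_m^k\le A_m$, we obtain
$$T_{m+1}\bar D_m\le CA_m+\tfrac12T_m\bar D_{m-1}.$$
Since $T_1\bar D_0\le F$, summing gives $\sum_{m\le m^*}T_m\bar D_{m-1}\le2F+C\sum_{m\le m^*}A_m$.

**(d) Summation.** Combining this with (2) and (12),
$$\mathcal R^\pi(T)\le C\Lambda\Big(1+\mathbb EP+\sum_{m\le m^*}U_m\Big).\tag{14}$$
Since $\sum_{m\le m^*}\sqrt{T_m}\le4\sqrt T$, we have $\Lambda\sum_{m\le m^*}T_m\epsilon_m^k\le4\sqrt{d_k\beta_k\Lambda T}$. The logarithmic terms of $\sum_mU_m$ total at most $(d_x+d_z)m^*\log(1+\Lambda T)$. Together with Lemma 1, this proves (ii).

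For (i), we have $P=0$ and $\beta_k=d_k$. The inequality $\log(1+y)\le\sqrt y$ gives
$$d_k\log\big(1+\Lambda T_m/d_k^2\big)\le\sqrt{\Lambda T_m}.$$
The logarithmic terms therefore contribute at most $C\Lambda\sqrt{\Lambda T}$ to (14). Finally, $\Lambda\le(1+\Lambda)\sqrt{\Lambda T}$. ∎

### 4.3. Lower Bound

**Theorem 2.** *Fix $\bar x,\bar v>0$ and $0<p_l<p_h$. There is a constant $c>0$, depending only on these four numbers, with the following property. For all $N\ge K\ge1$ and $d_x,d_z\ge1$, there are a continuous basis $x(a)$ and a feature law $\mu$ satisfying Assumptions 2 and 3 such that, whenever $\Lambda T\ge\max\{d_x,d_z\}^2$, every policy $\pi$ satisfies*
$$\sup_{\|\theta^*\|_2\le1,\ \|v^*\|_2\le\bar v}\mathcal R^\pi(T)\ge c\,\big(d_x+\sqrt{d_zL}\big)\sqrt{\Lambda T}.$$
*This holds even if the policy knows $\mu$.*

**Remark 2.** The hard instance is nondegenerate. The law $\mu$ has a density, every product satisfies $\mathbb Ez_jz_j^\top\succeq I/(12d_z^2)$, and the values of $x$ span $\mathbb R^{d_x}$. The theorem includes pure pricing, where $N=K$. It is a worst-case statement over bases, and a particular basis can be easier.

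Let $\mathcal R^*(T)=\sup_x\inf_\pi\sup_{\mu,\theta^*,v^*}\mathcal R^\pi(T)$ be the minimax regret under Assumptions 1–3.

**Corollary 1.** *Suppose that $\Lambda T\ge d_x^2+K^2d_z^5\log^2(ed_z)$ and $T\ge\Lambda d_z\log^4(2T+\Lambda T)$. Then*
$$c\,\big(d_x+\sqrt{d_zL}\big)\sqrt{\Lambda T}\le\mathcal R^*(T)\le C\,\big(d_x+\sqrt{d_zL}\big)\sqrt{\Lambda T}.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1(ii) with $\beta=L$, and put $\Gamma=d_x+\sqrt{d_zL}$. Since $d_x+d_z\le\sqrt{d_z}\,\Gamma$, the second condition gives
$$\Lambda(d_x+d_z)\log^2(2T+\Lambda T)\le\Gamma\sqrt{\Lambda T}.$$
The left side also dominates $\Lambda d_z\log(ed_z)$ up to a constant, because $d_z\le\Lambda T$. The first condition gives $Kd_z^3\log(ed_z)\le\sqrt{d_z\Lambda T}\le\Gamma\sqrt{\Lambda T}$. ∎

**Remark 3.** Suppose that $d_z\le\max\{d_x,\log(eN/K)\}$ and $\Lambda\le d_x+d_z$. Then Theorem 1(i) already matches Theorem 2 on the whole range $\Lambda T\ge\max\{d_x,d_z\}^2$.

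## 5. Conclusion

For long horizons, the minimax regret of the Poisson-MNL bandit is the sum of two costs. Learning the arrival rate costs $d_x\sqrt{\Lambda T}$, and learning the choice model costs $\sqrt{d_zL\Lambda T}$. Neither cost contains a logarithm of the horizon. We have not determined the minimax regret at all horizons below the threshold of Corollary 1, nor its sharp dependence on $\bar x$, $\bar v$ and the price range.

## References

Agarwal A, Hsu D, Kale S, Langford J, Li L, Schapire R (2014) Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.

Cai J, Chen R, Huang Q, Zhao L, Zhu W (2026) Poisson-MNL bandit: Nearly optimal dynamic joint assortment and pricing with decision-dependent customer arrivals. arXiv:2602.16923.

Chen X, Wang Y, Zhou Y (2020) Dynamic assortment optimization with changing contextual information. *JMLR* 21.

Chu W, Li L, Reyzin L, Schapire R (2011) Contextual bandits with linear payoff functions. *AISTATS*.

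Erginbas YE, Courtade TA, Ramchandran K (2025) Online assortment and price optimization under contextual choice models. *AISTATS*.

Faury L, Abeille M, Jun KS, Calauzènes C (2022) Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.

Ferreira KJ, Mower E (2023) Demand learning and pricing for varying assortments. *M&SOM* 25(4):1227–1244.

Foster DJ, Gentile C, Mohri M, Zimmert J (2020) Adapting to misspecification in contextual bandits. *NeurIPS*.

Han Y, Blanchet J, Zhou Z (2025) Improved confidence regions and optimal algorithms for online and offline linear MNL bandits. *NeurIPS*.

Jun KS, Jain L, Mason B, Nassif H (2021) Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Lee J, Oh M (2024) Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*.

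Li L, Lu Y, Zhou D (2017) Provably optimal algorithms for generalized linear contextual bandits. *ICML*.

Li Y, Wang Y, Zhou Y (2019) Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.

Oh M, Iyengar G (2021) Multinomial logit contextual bandits: Provable optimality and practicality. *AAAI*.

Ruan Y, Yang J, Zhou Y (2021) Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.

Russac Y, Vernade C, Cappé O (2019) Weighted linear bandits for non-stationary environments. *NeurIPS*.

Sawarni A, Das N, Barman S, Sinha G (2024) Generalized linear bandits with limited adaptivity. *NeurIPS*.

Simchi-Levi D, Xu Y (2022) Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47(3).

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4):389–434.

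van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press.

Vulcano G, van Ryzin G, Ratliff R (2012) Estimating primary demand for substitutable products from sales transaction data. *Operations Research* 60(2):313–334.

Wang R (2021) Consumer choice and market expansion: Modeling, optimization, and estimation. *Operations Research* 69(4):1044–1056.

Xu Y, Zeevi A (2020) Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.

Yu S, Oh M (2026) Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984.

Zanette A, Dong K, Lee J, Brunskill E (2021) Design of experiments for stochastic contextual linear bandits. *NeurIPS*.

Zhang Y, Han Y, Shan H, Blanchet J, Zhou Z (2026) Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

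---

# Appendix

Appendix A collects preliminaries. Appendices B–E prove Lemmas 1–4, and Appendix F proves Theorem 2.

## A. Preliminaries

**MNL covariances.** Every weight $e^{-p_j}$ with $j\in S_+$ lies in $[e^{-p_h},1]$. Hence
$$\frac{e^{-p_h}}{K+1}\le q_j^0\le\frac{e^{p_h}}{K+1}.\tag{A.1}$$
The usual formulas for a covariance give
$$M^z=\frac12\sum_{i,j\in S_+}q_i^0q_j^0(z_i-z_j)(z_i-z_j)^\top\preceq\sum_{j\in S}q_j^0z_jz_j^\top.\tag{A.2}$$
We also have $u^\top\phi(a,z;v)u=\min_y\sum_{j\in S_+}q_j(a,z;v)(u^\top z_j-y)^2$. Keeping only the terms $0$ and $j$ and using (A.1) shows that
$$M^z\succeq\frac{e^{-p_h}}{4K}z_jz_j^\top\qquad(j\in S).\tag{A.3}$$
If $\max_{j\in S}|z_j^\top(v-v')|\le\omega$, the choice probabilities under $v$ and $v'$ agree within a factor $e^{2\omega}$. The same variational formula then gives
$$e^{-2\omega}\phi(a,z;v')\preceq\phi(a,z;v)\preceq e^{2\omega}\phi(a,z;v').\tag{A.4}$$
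In particular, $e^{-2\bar v}M^z\preceq\phi(a,z;v)\preceq e^{2\bar v}M^z$ whenever $\|v\|_2\le\bar v$.

**Conditioning.** We say that a set of periods has a *fixed design* if its features and decisions are deterministic, and its observations are independent across periods with the laws of Section 2.1. Two facts follow from the construction of Algorithm 1.

- **(I1)** Condition on $z'$ and the entire feature sequence. Then $W_m$ is deterministic and $\mathcal P_m$ has a fixed design, because pilot times and pilot decisions depend on the features alone.
- **(I2)** Condition in addition on all observations before epoch $m$ and on the pilot observations of epoch $m$. Then $\mathcal T_m$ has a fixed design, because no decision in epoch $m$ uses an observation from that epoch.

**Moments.** We write $Y=O_\star(y)$ if, for every $\nu\ge1$, the moment $\mathbb E|Y/y|^\nu$ is bounded by a number depending only on $\nu,\bar x,\bar v,p_h$. By the inequalities of Minkowski and Hölder, such bounds can be added and multiplied without any independence.

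## B. Proof of Lemma 1

If $\beta=d_z$, then $\tau=1$. Since $W\succeq I$ and $\|z_{jt}\|_2\le1$, no period is a pilot period.

In general, each pilot period multiplies $\det W$ by at least $1+\alpha\tau$ and increases $\operatorname{tr}W$ by at most $\alpha$. After any finite number $P$ of pilot periods,
$$(1+\alpha\tau)^P\le\det W\le(1+\alpha P/d_z)^{d_z}.$$
Put $y=\alpha\tau P/d_z$. Since $\alpha\tau\le1$, we have $\log(1+\alpha\tau)\ge\alpha\tau/2$. Since also $\tau\le1$,
$$\frac y2\le\log\Big(1+\frac y\tau\Big)\le\log\frac1\tau+\log(1+y)\le\log\frac1\tau+1+\frac y4.$$
Thus $y\le4\log(e/\tau)$. The claim follows from $1/(\alpha\tau)=\max\{Kd_z^2/(\Lambda\beta),1\}$. ∎

## C. Proof of Lemma 2

Write $V=V_m^x$, $\delta=\hat\theta_m-\theta^*$ and $g=\nabla\mathcal L^{\rm Poi}_{\mathcal T_m}(\theta^*)$. On the unit ball, the negative Hessian of the log-likelihood is at least $e^{-\bar x}(V-d_xI)$. Optimality of $\hat\theta_m$ and Taylor's theorem give
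$$\tfrac12e^{-\bar x}\,\delta^\top(V-d_xI)\delta\le g^\top\delta.$$
Since $\|\delta\|_2\le2$, it follows that $\|\delta\|_V^2\le4d_x+2e^{\bar x}\|g\|_{V^{-1}}\|\delta\|_V$. Hence
$$\|\delta\|_V^2\le8d_x+4e^{2\bar x}\|g\|_{V^{-1}}^2.\tag{C.1}$$
Under the conditioning (I2), $g$ has mean zero and covariance at most $e^{\bar x}V$. So $\mathbb E\|g\|_{V^{-1}}^2\le e^{\bar x}d_x$.

Finally, $|e^{\hat\theta_m^\top x}-e^{\theta^{*\top}x}|\le e^{\bar x}\|\delta\|_V\|x\|_{V^{-1}}$. Take $\xi_m^x=\|\delta\|_V/\sqrt{d_x}$. ∎

## D. Proof of Lemma 3

In this appendix, $d=d_z$ and $M_t=M_t^z$. We first prove a fixed-design lemma that separates the randomness of arrivals from that of choices.

**Lemma 5.** *Let $\mathcal J$ have a fixed design. Let $Q\succ0$ be deterministic, with $\|z_{jt}\|_{Q^{-1}}^2\le1/d$ for all $j$ and all $t\in\mathcal J$. Put $\hat V=Q+\sum_{t\in\mathcal J}n_tM_t$ and $g=\nabla\mathcal L^{\rm MNL}_{\mathcal J}(v^*)$. Let $\mathbb E'$ denote expectation given the counts $(n_t)_{t\in\mathcal J}$.*

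*(i) There is a function $\zeta=O_\star(1)$ of the counts such that $Q+\Lambda\sum_{t\in\mathcal J}M_t\preceq\zeta\hat V$.*

*(ii) If $u$ is a function of the counts with $\|u\|_{\hat V}\le1$, and $|s|\le\sqrt d$, then $\mathbb E'e^{su^\top g}\le e^{C_1s^2}$, where $C_1=2e^{2\bar v}$.*

*(iii) We have $\|g\|_{\hat V^{-1}}^2=O_\star(d)$, also conditionally on the counts.*

*Proof.* (i) We use Lemma 3.4 of Tropp (2012): independent random symmetric matrices $X_t$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_tX_t\Big)\le\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{X_t}\Big).$$
Let $R_t=d\,Q^{-1/2}M_tQ^{-1/2}$. By (A.2), $\operatorname{tr}R_t\le1$, so $0\preceq R_t\preceq I$. Let $\Lambda_t=\mathbb En_t$ and $X_t=(\Lambda_t/2-n_t)R_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\log\mathbb Ee^{X_t}=\Lambda_t\big(R_t/2+e^{-R_t}-I\big)\preceq0.$$
Put $Y=\lambda_{\max}(\sum_tX_t)_+/d$. For $y\ge1$, Markov's inequality gives $\mathbb P(Y>y)\le de^{-dy}\le e^{-(y-1)}$. Thus $Y=O_\star(1)$.

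By the definition of $Y$, we have $\sum_t\Lambda_tM_t\preceq2\sum_tn_tM_t+2YQ$. Since $\Lambda\le e^{\bar x}\Lambda_t$, we may take $\zeta=2e^{\bar x}(1+Y)$.

(ii) Given the counts, $u^\top g$ is a sum of independent terms, one per customer. Each term is $u^\top z_{jt}$ for the chosen option $j$, minus its mean. It is bounded by $2/\sqrt d$, because $\|u\|_Q\le1$. The variances sum to $\sum_tn_tu^\top\phi_t(v^*)u\le e^{2\bar v}$. Now apply $e^y\le1+y+2y^2$, valid for $|y|\le2$, to each term.

(iii) Each coordinate of $\hat V^{-1/2}g$ has the form $u^\top g$ with $\|u\|_{\hat V}=1$. By (ii) with $s=\pm1$, each coordinate is $O_\star(1)$ given the counts. Add the squares and use Minkowski's inequality. ∎

*Proof of Lemma 3.* Drop the index $m$, and define
$$\delta=\tilde v-v^*,\qquad g=\nabla\mathcal L^{\rm MNL}_{\mathcal T}(v^*),\qquad g_{\mathcal P}=\nabla\mathcal L^{\rm MNL}_{\mathcal P}(v^*),$$
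$$Z=dI+\sum_{t\in\mathcal P\cup\mathcal T}n_tM_t,\qquad \hat V=\beta W+\sum_{t\in\mathcal T}n_tM_t.$$
The matrix $W$ only increases over time, so
$$\|z_{jt}\|_{W^{-1}}^2\le\beta/d\qquad(t\in\mathcal T,\ j\in[N]).\tag{D.1}$$
By (I1), (I2) and (D.1), Lemma 5 applies conditionally to the three pairs
$$(\mathcal J,Q)=(\mathcal P,dI),\quad(\mathcal T,dI),\quad(\mathcal T,\beta W).$$
Its moment bounds are uniform in the design, so they also hold unconditionally.

**Step 1: the preliminary estimator.** On the ball of radius $\bar v$, the negative Hessian of $\mathcal L^{\rm MNL}_{\mathcal P\cup\mathcal T}$ is at least $e^{-2\bar v}(Z-dI)$. Also, $\|\delta\|_2\le2\bar v$. The argument leading to (C.1) gives
$$\|\delta\|_Z^2\le C\big(d+\|g\|_{Z^{-1}}^2+\|g_{\mathcal P}\|_{Z^{-1}}^2\big)=O_\star(d).$$
The last step uses Lemma 5(iii) for the first two pairs, whose Gram matrices are both dominated by $Z$.

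Since $d\alpha\le\Lambda/K$, inequality (A.3) and Lemma 5(i) for the first pair give
$$dW\preceq4e^{p_h}\Big(dI+\Lambda\sum_{t\in\mathcal P}M_t\Big)\preceq O_\star(1)\,Z.$$
Using also $\|\delta\|_{\hat V}^2\le\beta\|\delta\|_W^2+\|\delta\|_Z^2$ and (D.1), we obtain
$$\|\delta\|_W=O_\star(1),\qquad\|\delta\|_{\hat V}=O_\star(\sqrt d),\qquad\omega:=\max_{t\in\mathcal T,\,j}|z_{jt}^\top\delta|=O_\star\big(\sqrt{\beta/d}\big).\tag{D.2}$$
Here $\omega=0$ if $\mathcal T$ is empty. In all cases, $\omega\le2\bar v$.

**Step 2: the Newton step.** Let $J(v)=\beta W+\sum_{t\in\mathcal T}n_t\phi_t(v)$. For $\|v\|_2\le\bar v$, we have $e^{-2\bar v}\hat V\preceq J(v)\preceq e^{2\bar v}\hat V$. Put
$$J^*=J(v^*),\qquad \bar J=\int_0^1J(v^*+s\delta)\,ds,\qquad h=\hat v-\tilde v.$$
By (7),
$$J(\tilde v)h=\nabla\mathcal L^{\rm MNL}_{\mathcal T}(\tilde v)=g-(\bar J-\beta W)\delta.$$
Since $0\preceq\bar J-\beta W\preceq C\hat V$, this gives $\|h\|_{\hat V}\le C(\|g\|_{\hat V^{-1}}+\|\delta\|_{\hat V})=O_\star(\sqrt d)$. Rearranging the same identity gives
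$$J^*(\hat v-v^*)=g+\rho,\qquad\rho:=\beta W\delta+(J^*-\bar J)\delta+(J^*-J(\tilde v))h.\tag{D.3}$$
By (A.4) and $\omega\le2\bar v$, every $v$ on the segment from $v^*$ to $\tilde v$ satisfies $-C\omega\hat V\preceq J(v)-J^*\preceq C\omega\hat V$. Since $\hat V\succeq\beta W$, (D.2) implies
$$\|\rho\|_{\hat V^{-1}}\le\sqrt\beta\,\|\delta\|_W+C\omega\big(\|\delta\|_{\hat V}+\|h\|_{\hat V}\big)=O_\star(\sqrt\beta).\tag{D.4}$$

**Step 3: the noise over all assortments.** For $i,j\in\{0,\dots,N\}$, let
$$y_{ij}=z_i'-z_j',\qquad u_{ij}=\frac{e^{-2\bar v}(J^*)^{-1}y_{ij}}{\|y_{ij}\|_{\hat V^{-1}}},$$
with $u_{ij}=0$ if $y_{ij}=0$. Then $\|u_{ij}\|_{\hat V}\le1$, and (D.3) gives
$$|y_{ij}^\top(\hat v-v^*)|\le e^{2\bar v}\|y_{ij}\|_{\hat V^{-1}}\big(|u_{ij}^\top g|+\|\rho\|_{\hat V^{-1}}\big).\tag{D.5}$$
Let $\mathbb E'$ and $\mathbb P'$ condition on the variables in (I2) and on the counts $(n_t)_{t\in\mathcal T}$. The vectors $u_{ij}$ are then deterministic. We claim that
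$$\Xi:=\max_a\sum_{i,j\in S_+}q_i^0q_j^0(u_{ij}^\top g)^2\qquad\text{satisfies}\qquad\mathbb E'\Xi\le C\beta.\tag{D.6}$$

If $\beta=d$, this follows from $\Xi\le\|g\|_{\hat V^{-1}}^2$ and Lemma 5(iii).

Otherwise $L\le\beta<d$, so $\beta\ge\log(eN/K)\ge1$. Let $Y_{ij}=|u_{ij}^\top g|/\sqrt\beta$. Lemma 5(ii) with $s=\pm\sqrt\beta$ gives $\mathbb P'(Y_{ij}>y)\le2e^{-\beta(y-C_1)}$. With $y_0=C_1+2$,
$$\mathbb E'(Y_{ij}^2-y_0^2)_+\le4e^{-2\beta}\int_{y_0}^\infty ye^{-(y-y_0)}\,dy=4(y_0+1)e^{-2\beta}.$$
By (A.1),
$$\frac\Xi\beta\le y_0^2+\frac{e^{2p_h}}{(K+1)^2}\sum_{i,j=0}^N(Y_{ij}^2-y_0^2)_+.$$
Since $(N+1)/(K+1)\le N/K\le e^\beta$, the claim (D.6) follows.

**Step 4: the revenue.** The true revenue $r(a,z';v^*)$ is the ratio in (8), evaluated at the utilities $(z_j'-\bar z')^\top v^*\in[-2\bar v,2\bar v]$. On the cube $[-2\bar v,2\bar v]^{S_+}$, the $j$th partial derivative of this ratio is at most $p_he^{4\bar v}q_j^0$ in absolute value. Clipping does not increase the error in any coordinate. Since $z_j'-\bar z'=\sum_iq_i^0(z_j'-z_i')$,
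$$|\hat r(a,z')-r(a,z';v^*)|\le C\sum_{i,j\in S_+}q_i^0q_j^0\,|y_{ij}^\top(\hat v-v^*)|.$$
By (D.5), the Cauchy–Schwarz inequality and (A.2), the right side is at most
$$C\sqrt{\operatorname{tr}[\hat V^{-1}M^z(a,z')]}\,\big(\sqrt\Xi+\|\rho\|_{\hat V^{-1}}\big).$$
Let $\zeta$ be given by Lemma 5(i) for the third pair. Since $W\succeq I$, we have $V^z\preceq\zeta\hat V$. The trace is therefore at most $\zeta\,w^z(a,z')/\beta$. The inequality of Lemma 3 holds with
$$\xi^z=C\sqrt{\zeta/\beta}\,\big(\sqrt\Xi+\|\rho\|_{\hat V^{-1}}\big).$$
Finally, $\mathbb E[\zeta\Xi]=\mathbb E[\zeta\,\mathbb E'\Xi]\le C\beta$ by (D.6), and $\mathbb E[\zeta\|\rho\|_{\hat V^{-1}}^2]\le C\beta$ by (D.4). Thus $\mathbb E(\xi^z)^2\le C$. ∎

## E. Proof of Lemma 4

It suffices to treat each $k$ separately. Write $n=T_m$, $d=d_k$, $\epsilon=\epsilon_m^k$ and $\gamma=1/(1+\epsilon/d)$. Number the periods of the epoch by $i=1,\dots,n$. Let $M_i$ be the information matrix of period $i$ if it is regular, and zero otherwise. Define
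$$B_i=\epsilon I+\sum_{s<i}\gamma^{i-s}M_s,\qquad i=1,\dots,n+1.$$
For $i\le n$, this is the matrix inverted in (5). Note that $\sum_{j\ge1}\gamma^j=d/\epsilon$.

**Part (i).** We have $B_{i+1}\succeq\gamma(B_i+M_i)$ and $d\log\gamma\ge-\epsilon$. Also, $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Therefore
$$\psi\big(\operatorname{tr}(B_i^{-1}M_i)\big)\le\log\big(1+\operatorname{tr}(B_i^{-1}M_i)\big)\le\epsilon+\log\det B_{i+1}-\log\det B_i.$$
Let $C_0=\max\{1,\bar x^2\}$, so that $\operatorname{tr}M_i\le C_0$. Then $\operatorname{tr}B_{n+1}\le d\epsilon+C_0d/\epsilon$. Since $B_1=\epsilon I$,
$$\log\det B_{n+1}-\log\det B_1\le d\log(1+C_0\epsilon^{-2})\le C_0d\log(1+\epsilon^{-2}).$$
Summing over $i$ proves (i).

**Part (ii).** Fix $M=M^k(a,z)$. We may assume $M\ne0$. For $B\succ0$ and $w=\operatorname{tr}(B^{-1}M)$, we have
$$\psi(w)=\sup_{X\in\mathbb R^{d\times d}}\Big\{2\operatorname{tr}(X^\top M^{1/2})-\big[\operatorname{tr}(X^\top M^{1/2})\big]^2-\operatorname{tr}(X^\top BX)\Big\}.$$
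To see this, fix $y=\operatorname{tr}(X^\top M^{1/2})$. By Cauchy–Schwarz, the smallest possible value of $\operatorname{tr}(X^\top BX)$ is $y^2/w$, attained at a multiple of $B^{-1}M^{1/2}$. The maximum of $2y-y^2-y^2/w$ over $y$ is $\psi(w)$.

The expression in braces is affine and nonincreasing in $B$. Hence $B\mapsto\psi(\operatorname{tr}(B^{-1}M))$ is convex and nonincreasing. By (3),
$$\frac1n\sum_{i=1}^nB_i\preceq\epsilon I+\frac d{n\epsilon}\sum_{s=1}^nM_s=\frac\epsilon{\beta_k}V_m^k.$$
Jensen's inequality and monotonicity now give
$$\frac1n\sum_{i=1}^n\psi\big(\operatorname{tr}(B_i^{-1}M)\big)\ge\psi\big(w_m^k(a,z)/\epsilon\big).\qquad∎$$

## F. Proof of Theorem 2

One coordinate of the basis is used to make the revenue flat near its maximum. We then perturb either the remaining arrival parameters or the choice parameters.

### F.1. The Basis

Let $r_0(a)=r(a,z;0)$, which does not depend on $z$. Let $r^\circ=\max_ar_0(a)$, so that $p_h/(1+e^{p_h})\le r^\circ\le p_h$. The inequality $r_0(a)\ge r^\circ$ is equivalent to
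$$\sum_{j\in S}(p_j-r^\circ)e^{-p_j}\ge r^\circ.$$
Hence, for any $S$, the maximum is attained by charging a common price $p^\circ$ that maximizes $(p-r^\circ)e^{-p}$ on $[p_l,p_h]$.

Changing every price by at most $y$ changes $\log r_0$ by at most $(2+1/p_l)y$. Choose a closed interval $\mathcal I\subseteq[p_l,p_h]$ that contains $p^\circ$ and has length
$$\iota=\min\Big\{p_h-p_l,\ \frac{\bar x}{4(2+1/p_l)}\Big\}.$$
Define
$$x_1(a)=2\min\Big\{\frac{\bar x}4,\ \log\frac{r^\circ}{r_0(a)}\Big\},\qquad f^\circ(a)=e^{x_1(a)/2}r_0(a).$$
Then $f^\circ\le r^\circ$ everywhere, with equality whenever all prices lie in $\mathcal I$.

If $d_x\ge2$, choose a continuous piecewise linear curve $\gamma:[p_l,p_h]\to[-1,1]^{d_x-1}$ that visits every vertex of the cube at some point of $\mathcal I$. Let it also vanish at some price $p$ that gives $r_0<r^\circ$ when charged for all products. With $\bar p(a)$ the average price in $a$, set
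$$(x_2,\dots,x_{d_x})(a)=\frac{\bar x}{2\sqrt{d_x-1}}\,\gamma(\bar p(a)).$$
The basis $x$ is continuous, satisfies $\|x\|_2\le\bar x$, and its values span $\mathbb R^{d_x}$.

### F.2. The Feature Law

Let $\bar K=\lceil K/2\rceil$ and $\ell_z=\min\{d_z,\,1+\lfloor\log_2(N/K)\rfloor\}$. Then $\ell_z\ge L/2$ and $2^{\ell_z-1}K\le N$.

For each $w\in\{\pm1\}^{\ell_z}$ with $w_1=1$, reserve a separate *group* of $\bar K$ products. Call the remaining products *neutral*. There are at least $K-\bar K$ of them.

Split the first $\ell_z\lfloor d_z/\ell_z\rfloor$ coordinates into blocks of length $\ell_z$. Draw $z\sim\mu$ as follows.

1. Pick a block $B$ uniformly at random.
2. Give each product of group $w$ the vector that equals $w/(2\sqrt{\ell_z})$ on $B$ and zero elsewhere. Give each neutral product the zero vector.
3. Add independent noise, uniform on $[-1/(2d_z),1/(2d_z)]$, to every coordinate of every product.

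Then $\|z_j\|_2\le1$, and $\mu$ has the properties stated in Remark 2.

### F.3. Two Families of Parameters

Each family has two associated integers $\ell\le d$. It is indexed by $\sigma\in\{\pm1\}^d$, and uses a scale $\varepsilon>0$ with $\varepsilon\sqrt d\le\min\{1/2,\bar v\}$.

- **Arrival family** (if $d_x\ge2$). Let $d=\ell=d_x-1$, $\theta^*=(1/2,\varepsilon\sigma)$ and $v^*=0$.
- **Choice family.** Let $\ell=\ell_z$, $d=\ell\lfloor d_z/\ell\rfloor$, $\theta^*=(1/2,0,\dots,0)$ and $v^*=\varepsilon\sigma$, where $\sigma$ is padded with zeros.

Both families satisfy Assumption 2. Write $f_\sigma$ for the corresponding function $f$.

**Lemma 6.** *For each family there are functions $g_i(a,z)$ and $s_i(z)$, $i\in[d]$, not depending on $\sigma$, such that*
$$|g_i(a,z)|\le Cs_i(z),\qquad\sum_is_i(z)\le\sqrt\ell,\qquad\mathbb Es_i(z)^2\le1/d,$$
*and the following hold.*

*(a) For all $a$ and all $z$ in the support of $\mu$, $\ |f_\sigma(a,z)-f^\circ(a)-\varepsilon\sum_i\sigma_ig_i(a,z)|\le C\varepsilon^2\ell$.*

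*(b) Given $(a,z)$, flipping $\sigma_i$ changes the law of one period's observations by at most $C\Lambda\varepsilon^2s_i(z)^2$ in Kullback–Leibler divergence.*

*(c) If $\sigma$ is uniform and independent of $z\sim\mu$, there is a random decision $a^\sigma$ with $f^\circ(a^\sigma)=r^\circ$ and $\mathbb E\sum_i\sigma_ig_i(a^\sigma,z)\ge c\sqrt\ell$.*

*Proof.* **Arrival family.** Here $f_\sigma=f^\circ\exp(\varepsilon\sum_i\sigma_ix_{i+1})$. Take $g_i=f^\circ x_{i+1}$ and $s_i=d^{-1/2}$. The exponent is at most $\bar x\varepsilon\sqrt d/2$ in absolute value, so Taylor's theorem gives (a).

Two Poisson laws whose means are at most $\Lambda e^{\bar x}$, and whose log-means differ by $y$, have divergence at most $\Lambda e^{\bar x}y^2/2$. The choice probabilities do not depend on $\sigma$. This gives (b).

For (c), charge a common price $p\in\mathcal I$ with $\gamma(p)=\sigma$. Then $\sum_i\sigma_ig_i=r^\circ\bar x\sqrt d/2$.

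**Choice family.** Write $z_j(i)$ for the $i$th coordinate of $z_j$. Take
$$s_i(z)=\max_j|z_j(i)|,\qquad g_i(a,z)=e^{x_1(a)/2}\sum_{j\in S}q_j^0\,(p_j-r_0(a))\,z_j(i).$$
The three stated bounds follow from these definitions and from
$$s_i\le\frac{\mathbf 1\{i\in B\}}{2\sqrt\ell}+\frac1{2d_z},\qquad\mathbb P(i\in B)=\frac\ell d.$$

The utilities $u_j=\varepsilon\sigma^\top z_j$ satisfy $|u_j|\le\varepsilon\sqrt\ell$. Consider the map $y\mapsto r(a,z;y\varepsilon\sigma)$. Its derivative at zero is $\sum_jq_j^0(p_j-r_0)u_j$. Its second derivative is the mixed moment $\mathbb E[(p-\mathbb Ep)(u-\mathbb Eu)^2]$ under $q(a,z;y\varepsilon\sigma)$, which is at most $p_h\varepsilon^2\ell$ in absolute value. This gives (a).

Flipping $\sigma_i$ leaves the arrival rate unchanged and moves each utility by at most $2\varepsilon s_i$. A second-order expansion of the log-partition function bounds the divergence per customer by $2\varepsilon^2s_i^2$. The expected number of customers is at most $\Lambda e^{\bar x}$. This gives (b).

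For (c), consider offering one group at a price $p\in\mathcal I$, together with $K-\bar K$ neutral products at price $p^\circ$. This decision has $f^\circ=r^\circ$. Let $\chi(p)$ be the sum of $q_j^0(p-r_0)/r_0$ over the group. With $\alpha_1=(K-\bar K)/\bar K$ and $\alpha_2=1/\bar K$,
$$\chi(p)=\frac{pe^{-p}}{pe^{-p}+\alpha_1p^\circ e^{-p^\circ}}-\frac{e^{-p}}{\alpha_2+e^{-p}+\alpha_1e^{-p^\circ}}.$$
The pair $(\alpha_1,\alpha_2)$ lies in the compact set $\{\alpha\in[0,1]^2:\alpha_1+\alpha_2\ge1\}$. For every pair in this set and every $p^\circ\in[p_l,p_h]$, the formula defines a nonconstant analytic function on $(0,\infty)$:

- If $\alpha_1>0$, it has a negative limit at $0$ and tends to $0$ at infinity.
- If $\alpha_1=0$, it equals $1/(1+e^{-p})$.

Its oscillation on any interval of length $\iota$ in $[p_l,p_h]$ is therefore positive. The oscillation is continuous in $\alpha_1,\alpha_2,p^\circ$ and the position of the interval. By compactness, there are $p_+,p_-\in\mathcal I$ with $\chi(p_+)-\chi(p_-)\ge c$, where $c$ does not depend on $K$.

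Let $\sigma_B$ be the restriction of $\sigma$ to the block $B$, and let $\varsigma\in\{\pm1\}$ be its first entry. Define $a^\sigma$ to be the decision above with group $w=\varsigma\sigma_B$ and price $p_\varsigma$. This decision does not depend on the noise in $z$. Averaged over that noise, $\sigma^\top z_j$ equals $\varsigma\sqrt\ell/2$ on the group and zero on the neutral products. Since $e^{x_1/2}=r^\circ/r_0$ at $a^\sigma$,
$$\mathbb E\sum_i\sigma_ig_i(a^\sigma,z)=\frac{r^\circ\sqrt\ell}{2}\,\mathbb E[\varsigma\,\chi(p_\varsigma)]=\frac{r^\circ\sqrt\ell}4\big(\chi(p_+)-\chi(p_-)\big)\ge c\sqrt\ell.\qquad∎$$

### F.4. Completing the Proof

Fix one family and a policy, and draw $\sigma$ uniformly. Set $\varepsilon=\eta\sqrt{d/(\Lambda T)}$, where $\eta\le\min\{1/2,\bar v\}$ is a constant chosen below. Since $\Lambda T\ge d^2$, we have $\varepsilon\sqrt\ell\le\varepsilon\sqrt d\le\eta$.

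By Lemma 6(b) and the chain rule, flipping $\sigma_i$ changes the law of the history, including the policy's randomization, by at most $C\Lambda T\varepsilon^2/d=C\eta^2$ in divergence. By Pinsker's inequality, the change in total variation is at most $C\eta$.

The features $z_t$ are independent of $\sigma$ and of the past. Condition on $z_t$ and pair each $\sigma$ with its flip in coordinate $i$. This gives
$$\mathbb E[\sigma_ig_i(a_t,z_t)]\le C\eta\,\mathbb Es_i(z_t).$$
Sum over $i$, and use Lemma 6(a) and $f^\circ\le r^\circ$:
$$\mathbb Ef_\sigma(a_t,z_t)\le r^\circ+C\eta\varepsilon\sqrt\ell+C\varepsilon^2\ell.$$
On the other hand, Lemma 6(a) and (c) give
$$\mathbb E\max_af_\sigma(a,z_t)\ge r^\circ+c\varepsilon\sqrt\ell-C\varepsilon^2\ell.$$
Since $\varepsilon\sqrt\ell\le\eta$, the expected gap in each period is at least $(c-C\eta)\varepsilon\sqrt\ell$. The constants here do not depend on $\eta$. For a sufficiently small constant $\eta$, some $\sigma$ therefore has
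$$\mathcal R^\pi(T)\ge c\,\Lambda T\varepsilon\sqrt\ell=c\,\eta\sqrt{d\ell\Lambda T}.$$

For the arrival family, $\sqrt{d\ell}=d_x-1$. For the choice family, $d\ge d_z/2$ and $\ell\ge L/2$, so $\sqrt{d\ell}\ge\sqrt{d_zL}/2$. Since $d_zL\ge1$,
$$\max\Big\{d_x-1,\ \tfrac12\sqrt{d_zL}\Big\}\ge\tfrac15\big(d_x+\sqrt{d_zL}\big).$$
When $d_x=1$, the maximum is attained by the choice family. Both families use the same basis and the same feature law, so Theorem 2 follows. ∎
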